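\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Asymptotic Normality for a Weighted Graph Two-Sample Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deciding whether two samples of networks come from one population is a basic task in network data analysis. For weighted graphs, Yuan and Wen introduced a test statistic and showed that its null distribution is asymptotically standard normal. Their argument combines the Lindeberg central limit theorem, consistency of a variance estimator and Slutsky's theorem. In this paper, we give a short proof that needs none of the three. By symmetry, the characteristic function of the statistic is the expectation of a product of cosines, and an elementary inequality compares this product with the normal characteristic function. The proof gives an explicit error bound. It also shows that one of the four original conditions and the boundedness of the weights can be dropped. For bounded weights, a single weaker condition replaces all four. Examples with beta and Bernoulli weights are included.
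\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

In many studies each subject contributes a whole network on a common set of nodes. In neuroimaging, for example, the nodes are brain regions and each pair of regions carries a weight that measures their connectivity \cite{GLBRK17}. Comparing patients with controls then leads to a two-sample testing problem for graphs. The graphs are often large and the samples small, so one needs null distributions that are accurate as the number of nodes grows.

For binary graphs, \cite{GGCL20} proposed a split-sample statistic based on the Frobenius norm, and \cite{GL18} calibrated it through the Berry--Esseen theorem. Tests for other entrywise norms were developed in \cite{CSDB23,D26}. For weighted graphs, Yuan and Wen \cite{YW21} changed the denominator of the Frobenius statistic. Their main theorem says that the resulting statistic is asymptotically standard normal under the null hypothesis. Their proof, which is the only one we know of, treats the numerator and the denominator separately. It verifies the Lindeberg condition, applies the central limit theorem to the numerator, proves that the denominator is consistent, and joins the two limits by Slutsky's theorem. Using Lyapunov's theorem shortens the first of these steps but leaves the others in place.

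We work with the ratio directly. The starting point is that, under the null hypothesis, each edge contributes a \emph{symmetric} term to the numerator, and the denominator does not depend on the signs of these terms. The signs can therefore be averaged out exactly. What remains is a Taylor bound for the cosine and the inequality $(x+y)^2\leq2x^2+2y^2$. The only limit theorem used is L\'evy's continuity theorem: if the characteristic functions of a sequence of random variables converge pointwise to $e^{-t^2/2}$, then the sequence converges in distribution to $N(0,1)$.

Averaging over signs is a classical device for self-normalized sums; see Efron \cite{E69}. Egorov \cite{E97} characterized the normal limit for independent symmetric summands, and \cite{LLSSX26} treats general independent arrays. The closest argument to ours is that of H\"ormann and Swan \cite[Corollary 2.1]{HS11}. They apply the Berry--Esseen theorem to the signs and obtain a bound in terms of moments of the self-normalized summands, which must then be estimated. For binary graphs, \cite{D26} notes that flipping the signs of whole difference matrices gives valid randomization $p$-values. Our factor-by-factor comparison of two products is the textbook one \cite[Section 3.4]{Du19}. The contribution here is to recognize the statistic of \cite{YW21} as a symmetric self-normalized sum and to derive its limit in a few lines, without using any of the normal approximation results just cited.

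Section \ref{test} sets up the problem and states the results. Section \ref{examples} gives examples. The proofs are in Section \ref{proof}.

\section{Weighted Graph Two-Sample Test}\label{test}

Let $G_1,\dots,G_m$ and $H_1,\dots,H_m$ be undirected weighted graphs on the nodes $1,\dots,n$, with edge weights $A_{G_k,ij}$ and $A_{H_k,ij}$ for $1\leq i<j\leq n$. All the weights are mutually independent and have finite fourth moments. The laws of $A_{G_k,ij}$ and $A_{H_k,ij}$ may depend on $i,j,n$ but not on $k$. The sample size $m\geq2$ may depend on $n$ in any way. The null hypothesis is
\[
H_0:\ A_{G_1,ij}\text{ and }A_{H_1,ij}\text{ have the same law for all }i<j.
\]
In the model of \cite{YW21}, the weights lie in a bounded interval and the law of each edge is determined by its mean. There $H_0$ is equivalent to equality of the means.

Throughout, a sum or product without limits runs over $1\leq i<j\leq n$. Write $D_{k,ij}=A_{G_k,ij}-A_{H_k,ij}$. The statistic of \cite{YW21} is
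\[
\mathcal{T}_n=\frac{\sum T_{ij}}{s_n},\qquad
T_{ij}=\Big(\sum_{k\leq m/2}D_{k,ij}\Big)\Big(\sum_{k>m/2}D_{k,ij}\Big),\qquad
s_n^2=\sum T_{ij}^2,
\]
where we set $0/0=0$. Splitting the samples at random, independently of the data, does not change its distribution.

Under $H_0$, let $\sigma_{ij}^2=\Var(A_{G_1,ij})$ and $\eta_{ij}=\E D_{1,ij}^4$. Assume that not every $\sigma_{ij}$ is zero, and define
\[
S_n=\sum\sigma_{ij}^4,\qquad
\rho_n=\frac{1}{S_n^2}\sum\Big(3\sigma_{ij}^4+\frac{\eta_{ij}}{m}\Big)^2 .
\]

\begin{Theorem}\label{null}
Under $H_0$, the characteristic function $\varphi_n$ of $\mathcal{T}_n$ satisfies
\begin{equation}\label{bound}
\big|\varphi_n(t)-e^{-t^2/2}\big|\leq\Big(4+\frac{t^4}{4}\Big)\rho_n\qquad\text{for all }t\in\mathbb{R}.
\end{equation}
In particular, if $\rho_n\to0$, then $\mathcal{T}_n$ converges in distribution to $N(0,1)$.
\end{Theorem}

The main theorem of Yuan and Wen \cite[Theorem 2.1]{YW21} asserts the same convergence for bounded weights under the four conditions
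\begin{equation}\label{cond}
n=o(S_n),\qquad
\frac{\sum\sigma_{ij}^8}{S_n^2}\to0,\qquad
\frac{\sum\sigma_{ij}^4\eta_{ij}}{mS_n^2}\to0,\qquad
\frac{\sum\eta_{ij}^2}{m^2S_n^2}\to0 .
\end{equation}
Expanding the square shows that $\rho_n$ is the sum of the three fractions in (\ref{cond}) with coefficients $9$, $6$ and $1$. Hence Theorem \ref{null} contains their theorem, and it uses neither the first condition nor boundedness.

\begin{Remark}\label{bounded}
Suppose all the weights lie in an interval of fixed length $b$. Then $\sigma_{ij}^2\leq b^2/4$ and $\eta_{ij}\leq b^2\,\E D_{1,ij}^2=2b^2\sigma_{ij}^2$. Since $m\geq2$, we get $3\sigma_{ij}^4+\eta_{ij}/m\leq2b^2\sigma_{ij}^2$, and so
\[
\rho_n\leq\frac{4b^4}{S_n}.
\]
Thus, for bounded weights, all of (\ref{cond}) can be replaced by $S_n\to\infty$.
\end{Remark}

We turn briefly to the power, which plays no part in Theorem \ref{null}. Take $m$ even. Let $\delta_{ij}=\E D_{1,ij}$ and $a_{ij}=\Var(D_{1,ij})$, and suppose that some $\delta_{ij}$ is nonzero. Put
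\[
\lambda_n=\frac{m\sum\delta_{ij}^2}{2\sqrt{\sum(a_{ij}+\delta_{ij}^2)^2}},\qquad
\lambda_n^*=\frac{m\sum\delta_{ij}^2}{2\sqrt{\sum(a_{ij}+\frac m2\delta_{ij}^2)^2}} .
\]
Theorem 2.2 of \cite{YW21} states that $\mathcal{T}_n=\lambda_n+O_P(1)$ whenever $n=o\big(m\sum(a_{ij}+\delta_{ij}^2)^2\big)$. This expansion fails in the example of Section \ref{alt}. The following bound can be used in its place and needs no side condition.

\begin{Theorem}\label{power}
For every $z\geq0$, we have $\mathbb{P}(\mathcal{T}_n\leq z)\leq(1+z)/\lambda_n^*$.
\end{Theorem}

So the test that rejects when $|\mathcal{T}_n|$ exceeds a fixed normal quantile has power tending to one if $\lambda_n^*\to\infty$. Since $\lambda_n^*\geq2\lambda_n/m$, this confirms the consistency criterion $\lambda_n\to\infty$ of \cite{YW21} when $m$ is bounded.

\section{Examples}\label{examples}

\subsection{Under the Null Hypothesis}

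First let the weights follow finitely many fixed beta distributions, as in the simulations of \cite{YW21}. Then $S_n$ has order $n^2$. By Remark \ref{bounded}, the error in (\ref{bound}) is $O(n^{-2})$ for each fixed $t$, uniformly in $m$.

Next let every weight be Bernoulli with mean $p_n\leq1/2$. Then $S_n$ has order $n^2p_n^2$, so the normal limit holds as soon as $np_n\to\infty$, whereas (\ref{cond}) requires $\sqrt n\,p_n\to\infty$. The weaker condition is the one under which \cite{GL18} controls the level of its test for binary graphs.

The condition $S_n\to\infty$ in Remark \ref{bounded} cannot be weakened in general. For $m=2$ and Bernoulli weights with arbitrary means, $\mathbb{P}(T_{ij}\neq0)=4\sigma_{ij}^4\leq1/4$. Therefore
\[
\mathbb{P}(\mathcal{T}_n=0)\geq\prod(1-4\sigma_{ij}^4)\geq e^{-8S_n}.
\]
In this case the normal limit holds if and only if $S_n\to\infty$.

\subsection{Under the Alternative}\label{alt}

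Let $m=10$ and $N=\binom n2$, and let the weights be Bernoulli with mean $3/4$ in the first sample and $1/4$ in the second. Then $\delta_{ij}^2=1/4$ and $a_{ij}=3/8$. The hypothesis of \cite[Theorem 2.2]{YW21} holds, and $\lambda_n=2\sqrt N$. But $|\mathcal{T}_n|\leq\sqrt N$ by the Cauchy--Schwarz inequality, so $\mathcal{T}_n-\lambda_n$ is not $O_P(1)$. The test is still consistent by Theorem \ref{power}, because $\lambda_n^*=\frac{10}{13}\sqrt N$.

\section{Proof of Main Results}\label{proof}

\noindent
\textit{Proof of Theorem \ref{null}:}
Under $H_0$, each $D_{k,ij}$ is a difference of two i.i.d.\ variables and hence is symmetric. So the $T_{ij}$ are independent and symmetric. Multiplying them by independent uniform signs changes neither their joint law nor $s_n$. Averaging over these signs gives
\[
\varphi_n(t)=\E\prod\cos(tT_{ij}/s_n).
\]
It therefore suffices to bound $\E\Delta$, where
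\[
\Delta=\Big|\prod\cos(tT_{ij}/s_n)-e^{-t^2/2}\Big|\leq2 .
\]

If $s_n>0$, then $e^{-t^2/2}=\prod e^{-(tT_{ij}/s_n)^2/2}$. Two products with factors in $[-1,1]$ differ by at most the sum of the absolute differences of their factors. Also, $\cos x$ and $e^{-x^2/2}$ both lie between $1-x^2/2$ and $1-x^2/2+x^4/8$. Hence
\[
s_n^4\,\Delta\leq\frac{t^4}{8}\sum T_{ij}^4,
\]
and this holds trivially if $s_n=0$. Now let $v=\E s_n^2$. Multiply the inequality $v^2\leq2s_n^4+2(s_n^2-v)^2$ by $\Delta$ and take expectations to get
\begin{equation}\label{key}
v^2\,\E\Delta\leq\frac{t^4}{4}\sum\E T_{ij}^4+4\sum\Var(T_{ij}^2)
\leq\Big(4+\frac{t^4}{4}\Big)\sum\E T_{ij}^4 .
\end{equation}

It remains to insert the moments. Each of the two independent factors $U$ of $T_{ij}$ is a sum of $h$ i.i.d.\ centered variables, where $h=\lfloor m/2\rfloor$ or $h=\lceil m/2\rceil$. Since $h\geq m/4$,
\[
\E U^2=2h\sigma_{ij}^2,\qquad
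\E U^4=h\eta_{ij}+3h(h-1)(2\sigma_{ij}^2)^2\leq(2h)^2\Big(3\sigma_{ij}^4+\frac{\eta_{ij}}{m}\Big).
\]
Multiplying over the two factors and summing over the edges gives $v=4\lfloor m/2\rfloor\lceil m/2\rceil S_n$ and $\sum\E T_{ij}^4\leq v^2\rho_n$. So (\ref{key}) yields (\ref{bound}), and L\'evy's continuity theorem gives the convergence.
\qed

\medskip

\noindent
\textit{Proof of Theorem \ref{power}:}
Let $h=m/2$ and $W=\sum T_{ij}$. Each factor of $T_{ij}$ has mean $h\delta_{ij}$ and variance $ha_{ij}$, so
\[
\E W=h^2\sum\delta_{ij}^2,\qquad v=\E s_n^2=h^2\sum(a_{ij}+h\delta_{ij}^2)^2 .
\]
Thus $\lambda_n^*=\E W/\sqrt v$. If $\mathcal{T}_n\leq z$, then $W\leq zs_n$, and hence
\[
\E W\leq|W-\E W|+zs_n .
\]
Since $\Var(W)\leq\sum\E T_{ij}^2=v$, the right side has expectation at most $(1+z)\sqrt v$. Markov's inequality completes the proof.
\qed

\begin{thebibliography}{99}

\bibitem{CSDB23}
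S. Chatterjee, D. Saha, S. Dan and B. B. Bhattacharya (2023). Two-sample tests for inhomogeneous random graphs in $L_r$ norm: optimality and asymptotics. \textit{Proceedings of AISTATS}, PMLR 206, 6903--6911.

\bibitem{D26}
S. Dan (2026). Two-sample testing for inhomogeneous random graphs in non-integral $L_r$ norms. arXiv:2609.33968.

\bibitem{Du19}
R. Durrett (2019). \textit{Probability: Theory and Examples}, 5th ed. Cambridge University Press.

\bibitem{E69}
B. Efron (1969). Student's $t$-test under symmetry conditions. \textit{Journal of the American Statistical Association}, 64, 1278--1302.

\bibitem{E97}
V. A. Egorov (1997). On the asymptotic behavior of self-normalized sums of random variables. \textit{Theory of Probability and Its Applications}, 41, 542--548.

\bibitem{GGCL20}
D. Ghoshdastidar, M. Gutzeit, A. Carpentier and U. von Luxburg (2020). Two-sample hypothesis testing for inhomogeneous random graphs. \textit{Annals of Statistics}, 48, 2208--2229.

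\bibitem{GL18}
D. Ghoshdastidar and U. von Luxburg (2018). Practical methods for graph two-sample testing. \textit{Advances in Neural Information Processing Systems}, 31, 3019--3028.

\bibitem{GLBRK17}
C. E. Ginestet, J. Li, P. Balachandran, S. Rosenberg and E. D. Kolaczyk (2017). Hypothesis testing for network data in functional neuroimaging. \textit{Annals of Applied Statistics}, 11, 725--750.

\bibitem{HS11}
S. H\"ormann and Y. Swan (2011). A note on the normal approximation error for randomly weighted self-normalized sums. arXiv:1109.5812.

\bibitem{LLSSX26}
X. Li, S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.

\bibitem{YW21}
M. Yuan and Q. Wen (2021). A practical two-sample test for weighted random graphs. arXiv:2101.12492.

\end{thebibliography}

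\end{document}
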